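# Optimal Gap-Dependent Regret for Piecewise-Stationary Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heavy-tailed piecewise-stationary bandit, the $T$ rounds are split into $\Upsilon$ unknown epochs, and the rewards of the $K$ arms are only known to have a centered moment of order $1+\epsilon$ at most $v$. Genalti, Bhatt, Gatti and Metelli bounded the regret when changes are large and epochs are long. We remove both assumptions and determine the optimal regret as a function of the sub-optimality gaps. A single policy, given neither $\Upsilon$ nor the gaps, has on every instance regret of order

$$
\Delta_{\max}\sqrt{K\Upsilon T}+\min\left\{\sqrt{K\Upsilon T\,v^{1/\epsilon}\Delta_{\min}^{-(1-\epsilon)/\epsilon}},\ (K\Upsilon)^{\frac{\epsilon}{1+\epsilon}}(vT)^{\frac1{1+\epsilon}}\right\}.
$$

There is no logarithmic factor. Capped at $\Delta_{\max}T$, the bound is tight up to a constant depending only on $\epsilon$, whenever $\Upsilon\ge2$ and $\Delta_{\max}\ge2\Delta_{\min}$. In particular, fixed gaps give regret of order $\sqrt T$ even under infinite variance and undetectable changes. A second policy replaces the dependence on the smallest gap by a sum over arms, and is optimal up to a factor $\log^{3/2}T$.

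## 1 Introduction

A Multi-Armed Bandit (MAB) asks a learner to pick one of $K$ arms in each round while seeing only the reward of that arm. The classical theory needs light tails and fixed distributions. Heavy-tailed bandits (Bubeck et al., 2013) drop the first requirement, and piecewise-stationary bandits (Garivier and Moulines, 2011) drop the second.

Genalti et al. (2025) drop both. Their `Robust-CPD-UCB` combines uniform exploration with a Catoni-style change-point detector. Let $\delta_{\min}$ be the smallest change of a mean at a breakpoint. If every epoch is long enough for the changes to be detected, they obtain regret

$$
\mathcal O\left(\frac{v^{1/\epsilon}\Delta_{\max}\sqrt{K\Upsilon T\log T}}{\delta_{\min}^{(1+\epsilon)/\epsilon}}+\frac{K\Upsilon v^{1/\epsilon}\log (T/\Upsilon)}{\Delta_{\min}^{1/\epsilon}}\right).\tag{1}
$$

Under further conditions, including a lower bound on $\delta_{\min}$, they match their lower bound $(K\Upsilon)^{\epsilon/(1+\epsilon)}(vT)^{1/(1+\epsilon)}$ up to logarithms.

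For $\epsilon<1$, the rate in (1) is polynomially smaller than the worst-case rate, so no worst-case guarantee can replace it. In this work, we show that the $\sqrt T$ rate needs no detectability at all, and we find its optimal coefficient. The paper is organized as follows.

- Section 2 defines the problem and gives gap-dependent lower bounds.
- Section 3 builds the confidence bounds that we use.
- Section 4 presents `Robust-Sweep-UCB`, which attains the optimal gap-dependent and gap-free rates simultaneously. It also presents `Robust-Replay-UCB`, whose bound depends on the gap of each arm.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Problem Formulation

### 2.1 Bandit Setting

Fix $K\ge2$, $T\ge2$, $\epsilon\in(0,1]$ and $v>0$, all known to the learner.

**Definition 2.1 (HTPS MAB; Genalti et al., 2025).** A heavy-tailed piecewise-stationary bandit consists of a partition of $[T]$ into intervals $E_1,\dots,E_\Upsilon$, called *epochs*, and distributions $\nu_i^{(j)}$ with means $\mu_i^{(j)}\in\mathbb R$ such that

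$$
\mathbb E_{X\sim\nu_i^{(j)}}|X-\mu_i^{(j)}|^{1+\epsilon}\le v\qquad (i\in[K],\ j\in[\Upsilon]).
$$

The instance is fixed before play. Pulling arm $i$ in a round of $E_j$ returns an independent draw from $\nu_i^{(j)}$.

We impose nothing on the range of the means, the sizes of the changes, or the lengths of the epochs.

### 2.2 Learning Goal

For $t\in E_j$, write $\mu_{i,t}=\mu_i^{(j)}$ and $\mu_t^*=\max_i\mu_{i,t}$. The gap of arm $i$ is $\Delta_i^{(j)}=\mu_t^*-\mu_{i,t}$. We write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest nonzero gap of the instance, with a superscript $(j)$ when restricted to one epoch. Let $\Delta_t$ be the gap of the arm $I_t$ pulled in round $t$. The learner minimizes the expectation of $R(T)=\sum_{t\le T}\Delta_t$.

Throughout, we set

$$
q=\frac{1+\epsilon}{\epsilon}\ge2,\qquad \sigma=v^{\frac1{1+\epsilon}},\qquad n(g)=\max\{1,(\sigma/g)^q\},\qquad n(0)=\infty.
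$$

The quantity $n(g)$ is the order of the sample size needed to resolve a gap $g$. The optimal rate for gaps in $[\underline\Delta,\overline\Delta]$ will be

$$
\Phi(\underline\Delta,\overline\Delta)=\max_{\underline\Delta\le g\le\overline\Delta}\ g\min\left\{T,\sqrt{K\Upsilon T\,n(g)}\right\}.
$$

### 2.3 Lower Bound

**Theorem 2.2 (Gap-Dependent Lower Bounds).** Let $2\le\Upsilon\le T$ and fix any policy.

**(i)** For every $g>0$, some instance with at most $\Upsilon$ epochs and all nonzero gaps in $\{g,2g\}$ has

$$
\mathbb E[R(T)]\ge\frac g{160}\min\left\{T,\sqrt{K\Upsilon T\,n(4g)}\right\}.
$$

**(ii)** Let $0<g_2\le\dots\le g_K$ and $H_0=\sum_{i\ge2}g_i^2\,n(4g_i)$, and suppose $T\ge\Upsilon H_0/g_2^2$. Some instance with at most $\Upsilon$ epochs has $\mathbb E[R(T)]\ge\sqrt{H_0\Upsilon T}/40$, and in each of its epochs the $i$-th best arm has gap in $[g_i,2g_K]$ for all $i\ge2$.

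Suppose $\overline\Delta\ge2\underline\Delta>0$. Apply (i) with $\min\{g,\overline\Delta/2\}$, where $g$ attains the maximum in $\Phi$. This shows that the minimax regret over instances with nonzero gaps in $[\underline\Delta,\overline\Delta]$ is at least $2^{-q}\Phi(\underline\Delta,\overline\Delta)/320$.

## 3 Technical Preliminaries

### 3.1 Mean Estimation with Median-of-Means

For integers $k,d\ge0$, let

$$
h_k=64\,\sigma\,2^{-k/q},\qquad s_{k,d}=(2d+1)2^k.
$$

A *$(k,d)$-estimate* splits $s_{k,d}$ samples into $2d+1$ consecutive batches of size $2^k$ and returns the median $\hat\mu$ of the batch means. For i.i.d. samples with mean $\mu$, we call it *accurate* if $|\hat\mu-\mu|\le h_k$.

**Lemma 3.1.** Under the moment bound of Definition 2.1, a $(k,d)$-estimate is inaccurate with probability at most $8^{-d}/32$.

Let $\kappa(g)$ be the least $k\ge0$ with $g>6h_k$, and let $\kappa(0)=\infty$. Minimality gives

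$$
2^{\kappa(g)}\le2\,n(g/384)\le2\cdot384^q\,n(g).\tag{2}
$$

### 3.2 Confidence Ladders

A fixed confidence level $1/T$ would cost a logarithm. As in MOSS (Audibert and Bubeck, 2009), we let the confidence depend on the ratio between the sample size and a target size.

**Definition 3.2 (Ladder).** A *ladder of level $l$* reads samples in stages $k=0,1,2,\dots$. Stage $k$ computes a $(k,|l-k|)$-estimate $\hat\mu_k$ from new samples. The *value* $U$ of the ladder is the minimum of $\hat\mu_k+h_k$ over the completed stages, and is $+\infty$ if there are none.

**Lemma 3.3.** Feed a ladder of level $l$ with i.i.d. samples of mean $\mu$ satisfying the moment bound.

**(i)** With probability at least $15/16$, $U\ge\mu$ at all times.

**(ii)** For $k\le l$, let $\tau_k$ be the number of samples read when $U\le\mu+2h_k$ first holds. Then $(\mathbb E\tau_k^4)^{1/4}\le25(l-k+1)2^k$.

## 4 Optimal Regret Minimization in Piecewise-Stationary Heavy-Tailed Bandits

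Our policy keeps an optimistic estimate $\theta_t$ of the best mean. As in `MASTER` (Wei and Luo, 2021), it restarts when the arms it plays lie too far below $\theta_t$, or when random exploration finds an arm above $\theta_t$.

A test on the cumulative reward is too coarse for our purpose, since a sum of $T$ rewards may fluctuate by $T^{1/(1+\epsilon)}\gg\sqrt T$. We instead count weak evidence at each resolution $h_k$ and weight the counts.

### 4.1 Sweeps and the Restart Test

The policy proceeds in *runs*. A run has an integer parameter $L\ge0$ and lasts at most $K2^L$ rounds. Inside a run, $t$ counts rounds from its start. For $0\le l\le m\le L$, set

$$
\rho_l=\frac{2^{-(L+l)/2}}{128K},\qquad b_{m,l}=\left\lceil K2^{(m+3l)/4}\right\rceil,\qquad \Gamma_m(t)=(L-m+1)K2^{L/2}+t\,2^{-m/2}.
$$

These choices satisfy

$$
\sum_{l\le L}\rho_l\,b_{L,l}\le\frac1{64}\sum_{u\ge0}2^{-u/4}\le\frac18.\tag{3}
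$$

**Base ladders.** Every arm $i$ has a ladder of level $L$, with value $U_i$. We let $\theta_t=\max_iU_i$ at the start of round $t$. It is nonincreasing within the run.

**Sweeps.** A *sweep of level $l$* visits the arms $1,\dots,K$ in order. On each arm it starts a new ladder of level $l$ and feeds it by pulling that arm. It moves to the next arm after the first pull at which the ladder's value is at most $\theta_t+2h_l$. It terminates when it leaves arm $K$ or has made $b_{L,l}$ pulls, its *cap*.

**Evidence for an arm above $\theta_t$.** Let $Z_m$ be the number of sweeps of any level $l\le m$ that have made at least $b_{m,l}$ pulls.

**Evidence for arms below $\theta_t$.** For each arm and each $(k,d)$ with $k+d\le L$, cut all rewards received from that arm in the run into consecutive *$(k,d)$-windows* of size $s_{k,d}$. A window completed in round $t$ is *flagged* if its $(k,d)$-estimate is below $\theta_t-3h_k$. Let $F_{k,d}$ count the flagged $(k,d)$-windows of all arms, and put

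$$
Y_m=\sum_{k=0}^m2^{-k/2}s_{k,m-k}\,F_{k,m-k}.
$$

### 4.2 `Robust-Sweep-UCB`

**Algorithm 1.** For $r=1,2,\dots$, until $T$ rounds have been played:

1. Let $L=L_r$ be the least nonnegative integer with $K2^L\ge4T/r$. Start a run with new base ladders, no stored rewards, zero counters and an empty stack.
2. For $t=1,\dots,K2^L$:
   - Independently draw $\Lambda_t\in\{0,\dots,L,\bot\}$ with $\mathbb P(\Lambda_t=l)=\rho_l$. If $\Lambda_t\ne\bot$, push a sweep of level $\Lambda_t$ on the stack.
   - If the stack is empty, pull an arm maximizing $U_i$ and feed the reward to its base ladder. Otherwise, let the top sweep make one pull, and remove it if it terminates.
   - Update the counters. If $Y_m+K2^{L/2}Z_m>2^{15}\,\Gamma_m(t)$ for some $m\le L$, raise an *alarm* and end the run.

Since sweeps never feed the base ladders, $\theta_t$ is constant while the stack is nonempty.

### 4.3 Theoretical Guarantees of `Robust-Sweep-UCB`

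We write $\lesssim$ for inequality up to an absolute constant.

**Proposition 4.1 (False Alarms).** In a stationary environment, a run raises an alarm with probability at most $1/2$.

**Proposition 4.2 (Cost of a Run).** Start a run at a fixed round of any HTPS MAB. Let $D$ be its duration and $J$ the number of epochs it meets. For every $0\le m\le L$,

$$
\mathbb E\sum_{t\le D}2^{-\kappa(\Delta_t)/2}\lesssim\mathbb E\left[\Gamma_m(D)+K2^{m/2}J\right].
$$

Our main result combines these two facts. It controls the pulls at all gap sizes through one inequality.

**Theorem 4.3 (Upper Bound for `Robust-Sweep-UCB`).** There is an absolute constant $C\ge1$ such that, on every HTPS MAB with at most $\Upsilon$ epochs, Algorithm 1 satisfies

$$
\mathbb E\sum_{t=1}^T\min\left\{1,\left(\frac{\Delta_t}{384\,\sigma}\right)^{\frac{1+\epsilon}{2\epsilon}}\right\}\le C\sqrt{K\Upsilon T}.
$$

**Corollary 4.4 (Optimal Regret).** On every such instance, Algorithm 1 satisfies

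$$
\mathbb E[R(T)]\lesssim384^{q/2}\,\Phi(\Delta_{\min},\Delta_{\max}),\tag{4}
$$

$$
\mathbb E[R(T)]\lesssim\sqrt{K\Upsilon T}\left(\Delta_{\max}+384^{q/2}\sqrt{v^{1/\epsilon}\Delta_{\min}^{-(1-\epsilon)/\epsilon}}\right),\tag{5}
$$

$$
\mathbb E[R(T)]\lesssim(K\Upsilon)^{\frac\epsilon{1+\epsilon}}(vT)^{\frac1{1+\epsilon}}+\Delta_{\max}\sqrt{K\Upsilon T}.\tag{6}
$$

Hence, for $2\le\Upsilon\le T$ and $\overline\Delta\ge2\underline\Delta>0$, the minimax regret over instances with nonzero gaps in $[\underline\Delta,\overline\Delta]$ is $\Phi(\underline\Delta,\overline\Delta)$, up to factors depending only on $\epsilon$. Algorithm 1 attains it without knowing $\Upsilon$, $\underline\Delta$ or $\overline\Delta$.

**Remark 4.5 (Comparison with `Robust-CPD-UCB`).** Take $v=1$, with all gaps and changes of order $g\le1$. The coefficient of $\sqrt{K\Upsilon T}$ is $g^{-1/\epsilon}\sqrt{\log T}$ in (1), and $g^{-(1-\epsilon)/(2\epsilon)}$ in (5).

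If $\delta_{\min}$ is known, the first term of (1) can be tuned down to $\Delta_{\max}(K\Upsilon T\,\delta_{\min}^{-q}\log T)^{1/2}$. This exceeds (5) by a factor $\sqrt{\log T}$ in the example, and by $\sqrt{\log T}/g$ once one arm has a gap of order one. Our bounds also hold when $\delta_{\min}=0$ and when epochs last a single round.

**Remark 4.6 (Large changes and tiny gaps).** When $\Delta_{\min}\ll\delta_{\min}$ and epochs are long, (1) can be smaller than (5). This is unavoidable for an optimal policy. Apply Step 2 of Appendix B.1 to a single block of length $T$. For large $T$, any policy with regret $\mathcal O_\epsilon(g\sqrt{KTn(g)})$ on all two-epoch instances with gaps in $\{g,2g\}$ pays the same order on a stationary instance.

### 4.4 Dependence on the Individual Gaps

Bound (5) charges all $K$ arms for the smallest gap. A different policy avoids this at a logarithmic price. Define

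$$
H=K\Delta_{\max}^2+\max_j\sum_{i=1}^K\frac{v^{1/\epsilon}}{\max\{\Delta_i^{(j)},\Delta_{\min}^{(j)}\}^{(1-\epsilon)/\epsilon}},
$$

omitting epochs in which all arms are optimal.

Fix $d=\lceil\log_2T\rceil$. A *learner* cuts its own pulls of each arm into consecutive $(k,d)$-windows, for every $k$. Its index for an arm is the minimum of $\hat\mu+h_k$ over that arm's completed windows, or $+\infty$ if there are none. It pulls an arm of largest index, and this largest index is its *ceiling*.

**Algorithm 2 (`Robust-Replay-UCB`).** Run $r=1,2,\dots$ starts with one permanent learner. In each round $t$:

1. Let $\theta_t$ be the smallest ceiling attained so far by any learner of this run.
2. Independently launch at most one new learner. For each $l\ge0$ with $2^l\le T/r$, a learner with a lifetime of $2^l$ rounds is launched with probability $\frac1{32}\sqrt{r/(T2^l)}$.
3. Let the youngest living learner pull. If it completes a $(k,d)$-window with $\hat\mu-h_k>\theta_t$, delete all learners and end the run.

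**Theorem 4.7 (Upper Bound for `Robust-Replay-UCB`).** On every HTPS MAB with at most $\Upsilon$ epochs, Algorithm 2 satisfies

$$
\mathbb E[R(T)]\lesssim384^{q/2}\sqrt{H\Upsilon T}\,\log^{3/2}T.
$$

If $g_K\le\sigma$, the instances of Theorem 2.2(ii) have $H\le10\cdot4^qH_0$. So, for every such gap profile and large $T$, Theorem 4.7 is tight up to $\mathcal O_\epsilon(\log^{3/2}T)$.

## 5 Conclusions

We determined the gap-dependent minimax regret of heavy-tailed piecewise-stationary bandits up to a factor depending only on $\epsilon$. One policy attains it with no assumption on the changes. The constants are large, and we make no claim about empirical performance. It remains open whether the logarithm in Theorem 4.7 can be removed.

## A Additional Related Works

### A.1 Piecewise-Stationary MABs

For bounded rewards, Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) obtain $\widetilde{\mathcal O}(\sqrt{K\Upsilon T})$ regret without knowing $\Upsilon$. Random exploration at many scales, with square-root launch rates, comes from these works. Algorithm 2 is close to `MASTER`, with a minimum-over-windows index in the spirit of Seznec et al. (2020). Exploring more after each restart follows Besson et al. (2022). M. Zhang (2026) also accumulates local evidence into a restart rule, for bounded adversarial losses.

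Mukherjee and Maillard (2019) and Suk (2024) give gap-dependent bounds in restricted environments. Our lower bound adapts the trade-off between exploration and delay of Garivier and Moulines (2011). X. Zhang (2026) gives a sharp form of that trade-off for deterministic rewards.

### A.2 Heavy-Tailed MABs

Median-of-means indices and lower bounds based on rare large rewards go back to Bubeck et al. (2013). Wei and Srivastava (2021) remove the logarithm from the stationary worst-case bound with a robust MOSS. Like Genalti et al. (2025), Bhatt et al. (2023) and Pan and Liu (2024) handle changing heavy-tailed rewards through change-point detection. Not knowing $(\epsilon,v)$ has a polynomial price even without changes (Genalti and Metelli, 2026).

## B Proofs

We use the sums $\sum_{u\ge0}2^{-u/2}\le4$, $\sum_{u\ge0}(u+1)2^{-u/2}\le12$ and $\sum_{u\ge0}(2u+1)2^{-u/2}\le20$.

We also need a maximal inequality. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with means at most $p$. Since $\mathbb Ee^{\xi_w}\le e^{2p}$, Ville's inequality for nonnegative supermartingales shows that

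$$
G=\sup_{u\ge0}\sum_{w\le u}(\xi_w-2p)\quad\text{satisfies}\quad\mathbb P(G>x)\le e^{-x},\qquad\mathbb EG\le1.\tag{7}
$$

When analyzing a run of Algorithm 1, we draw the infinite sequence $(\Lambda_t)$ in advance. We also give the base ladders, and the potential sweep of each round, *private streams*: one independent i.i.d. reward sequence for each arm and epoch. This does not change the law of the interaction.

### B.1 Proof of Theorem 2.2

**Step 1 (Distributions).** For part (i), set all $g_i=g$. In the *null* configuration, arm 1 always pays $0$ and arm $i\ge2$ always pays $-g_i$.

Let $\alpha_i=1/n(4g_i)$. *Raising* arm $i$ adds to its reward a jump $2g_i/\alpha_i$ with probability $\alpha_i$. Its mean becomes $g_i$. Its centered moment is $0$ if $\alpha_i=1$, and otherwise is at most

$$
2\alpha_i(2g_i/\alpha_i)^{1+\epsilon}=2^{-\epsilon}v\le v.
$$

Arm 1 then has gap $g_i$, and each other arm $i'\ne i$ has gap $g_i+g_{i'}$. All these configurations satisfy the stated gap conditions.

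**Step 2 (One arm in one block).** Consider a block of $B$ rounds, with the environment before it fixed. Let $i\ge2$ and let $w\in[B]$. We claim that one of the following holds.

- (a) Raising $i$ from some round to the end of the block gives expected regret at least $g_iw/2$ in the block.
- (b) Under the null, arm $i$ is pulled at least $\frac B8\min\{1,1/(\alpha_iw)\}$ times in the block in expectation.

The block contains at least $B/(2w)$ disjoint intervals of length $w$. Suppose that, in one of them, the expected number $x$ of pulls of $i$ under the null is at most $\min\{w,1/\alpha_i\}/4$. Raise $i$ at the start of this interval, and couple the two interactions until a jump is seen. A jump is seen in the interval with probability at most $\alpha_ix$. The expected regret in the interval is therefore at least

$$
g_i(w-x-w\alpha_ix)\ge g_iw/2,
$$

which is (a). If there is no such interval, summing over the intervals gives (b).

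**Step 3 (Concatenating blocks).** Use $u=\lfloor\Upsilon/2\rfloor\ge\Upsilon/3$ blocks of length $B=\lfloor T/u\rfloor\ge T/(2u)$. Fix their environments from first to last. Use (a) if it holds for some arm, and the null otherwise. Later choices do not affect earlier regret. Each block has at most two epochs, and leftover rounds prolong the last epoch.

For (i), write $\alpha=\alpha_i$ and take $w=\min\{B,\lceil\sqrt{KB/\alpha}\rceil\}$, so that $w^2\le4KB/\alpha$. If (b) holds for all arms $i\ge2$, the regret of the block is at least

$$
\frac{gKB}{16}\min\left\{1,\frac1{\alpha w}\right\}\ge\frac{gw}{64}.
$$

Thus every block costs at least $gw/64$. Since $uw\ge\min\{T/2,\sqrt{K\Upsilon T/(6\alpha)}\}$, part (i) follows.

For (ii), take $w_i=\lceil\sqrt{BH_0}/g_i\rceil$ for arm $i$. Since $B\ge T/\Upsilon\ge H_0/g_2^2$, we have $1/\alpha_i\le\sqrt{BH_0}/g_i\le B$. Case (a) costs at least $\sqrt{BH_0}/2$. If (b) holds for all arms $i\ge2$, the block costs at least

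$$
\sum_{i\ge2}\frac{g_iB}{8\alpha_iw_i}\ge\frac{\sqrt{BH_0}}{16}.
$$

The total is at least $u\sqrt{BH_0}/16\ge\sqrt{H_0\Upsilon T}/40$. ∎

### B.2 Proofs of Lemmas 3.1 and 3.3

**Lemma 3.1.** The inequality of von Bahr and Esseen (1965) states that independent centered variables satisfy $\mathbb E|\sum_uX_u|^p\le2\sum_u\mathbb E|X_u|^p$ for $1\le p\le2$. So a batch mean has expected absolute error at most $2\sigma2^{-k/q}$. By Markov's inequality, its error exceeds $h_k$ with probability at most $1/32$. An inaccurate median requires $d+1$ such batches, which has probability at most $\binom{2d+1}{d+1}32^{-d-1}\le8^{-d}/32$. ∎

**Lemma 3.3.** Some stage is inaccurate with probability at most $\sum_k8^{-|l-k|}/32<1/16$. This proves (i).

For (ii), let $k+M$ be the first accurate stage from stage $k$ on. The stages are independent, so $\mathbb P(M\ge a)\le32^{-a}$. After that stage, $U\le\mu+2h_k$. Hence

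$$
\tau_k\le\sum_{u\ge0}\big(2(l-k+M+u)+1\big)2^{k+M-u}\le6(l-k+1)(M+1)2^{k+M}.
$$

Finally, $\mathbb E[(M+1)^416^M]\le\sum_{a\ge0}(a+1)^42^{-a}=300$, and $6\cdot300^{1/4}<25$. ∎

### B.3 Proof of Proposition 4.1

Disable the alarm and let the run last $K2^L$ rounds. We show that, with probability at least $1/2$, the alarm condition never holds.

**Step 1 (Pulls below $\theta_t$).** Define

$$
V=\sum_{t\le K2^L}\sum_{k\le L}2^{-k/2}\,\mathbf 1\{\theta_t-\mu_{I_t}>2h_k\}.
$$

When the stack is empty, $\theta_t=U_{I_t}$. By Lemma 3.3(ii), these rounds contribute in expectation at most

$$
25K\sum_{k\le L}(L-k+1)2^{k/2}\le300K2^{L/2}.
$$

Now condition on the history before round $t$, and consider a sweep of level $l$ launched at $t$. The threshold stays equal to $\theta_t$ during its life. Let $k_i$ be the least $k\le L$ with $\theta_t-\mu_i>2h_k$. Arms with no such $k$ contribute nothing to $V$.

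Each pull of arm $i$ by this sweep contributes at most $4\cdot2^{-k_i/2}$. Since $\theta_t+2h_l\ge\mu_i+2h_{\min\{k_i,l\}}$, the sweep pulls $i$ at most $\tau_{\min\{k_i,l\}}$ times. Averaging over $\Lambda_t$, the launch of round $t$ contributes in expectation at most

$$
\sum_i\frac{100}{128K2^{L/2}}\sum_{l}(|l-k_i|+1)2^{-|l-k_i|/2}\le19\cdot2^{-L/2}.
$$

Therefore $\mathbb EV\le319K2^{L/2}$.

**Step 2 (The statistic $Y_m$).** If an accurate $(k,d)$-window of arm $i$ is flagged in round $t$, then $\theta_t-\mu_i>2h_k$. By monotonicity of $\theta$, this inequality holds at every pull of the window. So accurate windows contribute at most $V$ to each $Y_m$.

The successive rewards of one arm, extended by independent draws after the run, are i.i.d. Apply (7), with $p=8^{-d}$, to the indicators that the successive $(k,d)$-windows of arm $i$ are inaccurate. Call the supremum $G_{i,k,d}$, and put

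$$
W=\sum_i\sum_{k+d\le L}(2d+1)2^{k/2}G_{i,k,d},\qquad\text{so that}\qquad\mathbb EW\le80K2^{L/2}.
$$

At most $t/s_{k,d}$ windows of type $(k,d)$ are complete after round $t$. Hence, for all $m$ and $t$,

$$
Y_m\le V+W+2t\sum_{k\le m}2^{-k/2}8^{-(m-k)}\le V+W+3t\,2^{-m/2}.
$$

By Markov's inequality, $V+W\le1600K2^{L/2}$ with probability at least $3/4$.

**Step 3 (The statistic $Z_m$).** Apply Lemma 3.3(i) to the base ladder of an optimal arm. With probability at least $15/16$, $\theta_t\ge\mu^*$ for all $t$. In that case, a sweep of level $l$ launched at $t$ makes at most $\sum_i\tau_l^{(t,i)}$ pulls, where $\tau_l^{(t,i)}$ is computed from its private stream for arm $i$.

Let $\zeta_{t,m}$ indicate that $\Lambda_t=l$ for some $l\le m$ and $\sum_i\tau_l^{(t,i)}\ge b_{m,l}$. For fixed $m$, these indicators are independent. By Lemma 3.3(ii) and the inequalities of Minkowski and Markov, their means are at most

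$$
\sum_{l\le m}\rho_l\left(\frac{25K2^l}{b_{m,l}}\right)^4\le\sum_{l\le m}\rho_l\,25^4\,2^{-(m-l)}\le\frac{12500}{K2^{(L+m)/2}}=:p_m.
$$

By (7), we have $\sum_{t'\le t}\zeta_{t',m}\le2p_mt+3(L-m+1)$ for all $m$ and $t$, except with probability $\sum_{u\ge1}e^{-3u}<1/16$.

**Step 4 (Conclusion).** The three events above hold together with probability at least $5/8$. On their intersection, for all $m$ and $t$,

$$
Y_m+K2^{L/2}Z_m\le1603(L-m+1)K2^{L/2}+25003\,t\,2^{-m/2}\le2^{15}\Gamma_m(t).\qquad∎
$$

### B.4 Proof of Proposition 4.2

**Step 1 (Decomposition).** Let $Y_m$ and $Z_m$ denote the final values of the counters. No alarm occurs before the last round. That round adds at most $1$ to $Z_m$, and at most $\sum_{k\le m}2^{-k/2}s_{k,m-k}\le20\cdot2^{m/2}$ to $Y_m$. Thus, on every trajectory,

$$
Y_m+K2^{L/2}Z_m\lesssim\Gamma_m(D).\tag{8}
$$

Put

$$
x_t=\sum_{k\le m}2^{-k/2}\,\mathbf 1\{\theta_t-\mu_{I_t,t}>4h_k\}.
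$$

Let $l_t$ be the least $l\le m$ with $\mu_t^*-\theta_t>2h_l$. Set $y_t=2^{-l_t/2}$, or $y_t=0$ if there is no such $l$.

If $\Delta_t>6h_k$, then $\theta_t-\mu_{I_t,t}>4h_k$ or $\mu_t^*-\theta_t>2h_k$. Therefore

$$
2^{-\kappa(\Delta_t)/2}\le2^{-m/2}+x_t+y_t.
$$

The first term sums to at most $\Gamma_m(D)$.

**Step 2 (Bounding $\sum x_t$).** Fix $k\le m$ and write $s=s_{k,m-k}$. For a given arm $i$ and epoch $j$, consider the pulls with $\theta_t-\mu_i^{(j)}>4h_k$. Since $\theta$ is nonincreasing, they are consecutive among the pulls of $i$. All but at most $2s$ of them lie in complete $(k,m-k)$-windows made only of such pulls.

Each of these windows is flagged if it is accurate, because then $\hat\mu\le\mu_i^{(j)}+h_k<\theta_t-3h_k$.

Condition on the history just before the first reward of any window is drawn. The subsequent rewards of its arm in the current epoch are an initial segment of a fresh i.i.d. sequence. So the probability that the window is completed in that epoch and is inaccurate is at most $8^{-(m-k)}$. At most $K+D/s$ windows are opened. Summing over $k$,

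$$
\mathbb E\sum_{t\le D}x_t\le\mathbb EY_m+\sum_{k\le m}2^{-k/2}\,\mathbb E\Big[2KJs_{k,m-k}+8^{-(m-k)}(Ks_{k,m-k}+D)\Big].
$$

By (8), this is $\lesssim\mathbb E[\Gamma_m(D)+K2^{m/2}J]$.

**Step 3 (Good launches).** Consider a round $t\le D$ with $y_t>0$, and write $b=b_{m,l_t}$. Call $t$ *early* if rounds $t,\dots,t+2b-1$ lie in one epoch, whether or not the run lasts that long. Being early is determined by the history before $t$.

The rounds that are not early contribute to $\sum y_t$ at most

$$
J\sum_{l\le m}2b_{m,l}2^{-l/2}\lesssim K2^{m/2}J.
$$

Call an early round $t$ *good* if the following three conditions hold.

- (a) $\Lambda_t=l_t$.
- (b) Take this sweep's private stream for the current epoch and for a fixed optimal arm of that epoch. The level-$l_t$ ladder built on it never falls below $\mu_t^*$.
- (c) The caps of the sweeps prescribed by $\Lambda_{t+1},\dots,\Lambda_{t+2b-1}$ sum to less than $b$.

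Given the past, these events are independent. Event (b) has probability at least $15/16$. By (3) and Markov's inequality, event (c) has probability at least $3/4$. So $t$ is good with conditional probability at least $\rho_{l_t}/2=y_t/(256K2^{L/2})$, and

$$
\mathbb E\sum_{t\text{ early}}y_t\le256K2^{L/2}\,\mathbb E[\#\text{good rounds}].\tag{9}
$$

**Step 4 (Counting good launches).** Let $t$ be good. By (b), its sweep cannot move past the optimal arm during the epoch, since $\mu_t^*>\theta_t+2h_{l_t}$. Its cap is at least $b$. While it is on the stack, each round is played by it or by a younger sweep. By (c), it has therefore made $b$ pulls by the end of round $t+2b-1$, if the run lasts that long.

Suppose that $t'>t$ is also good, and that the sweep of $t$ has made fewer than $b$ pulls before round $t'$. Then $t'\le t+2b-1$, and the stack has been nonempty since $t$. Hence $\theta_{t'}=\theta_t$, the epoch is the same, and $l_{t'}=l_t$. The sweep launched at $t'$ then has cap $b_{L,l_t}\ge b$, contradicting (c).

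So every good round except possibly the last is counted in $Z_m$. By (8) and (9),

$$
\mathbb E\sum_{t\text{ early}}y_t\lesssim K2^{L/2}\,\mathbb E[Z_m+1]\lesssim\mathbb E\,\Gamma_m(D).\qquad∎
$$

### B.5 Proof of Theorem 4.3

By (2), the summand in the theorem is at most $\sqrt2\cdot2^{-\kappa(\Delta_t)/2}$. It is also at most $1$, so we may assume $K\Upsilon\le T$.

**Step 1 (Number of runs).** Let $Q\le T$ be the number of runs. Apart from the last one, each run is of at least one of the following kinds.

- It meets more than one epoch. There are at most $\Upsilon-1$ such runs.
- It reaches its full length $K2^{L_r}\ge4T/Q$. There are at most $Q/4$ such runs.
- It lies in one epoch and raises an alarm. By Proposition 4.1, applied conditionally at the start of each run, there are at most $\mathbb EQ/2$ such runs in expectation.

Thus $\mathbb EQ\le\Upsilon+\frac34\mathbb EQ$, that is, $\mathbb EQ\le4\Upsilon$.

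**Step 2 (Summing over runs).** Let $m^*=L_\Upsilon$. For $r\le\Upsilon$, we have

$$
\frac{4T}{Kr}\le2^{L_r}<\frac{8T}{Kr},\qquad 0\le L_r-m^*\le1+\log_2(\Upsilon/r).
$$

Apply Proposition 4.2 conditionally to run $r$, with $m=\min\{L_r,m^*\}$. The durations $D_r$ sum to $T$, and the numbers $J_r$ sum to at most $\Upsilon+Q$. For $r>\Upsilon$, we have $m=L_r$, and so $\Gamma_m(D_r)\le2K2^{m^*/2}$. Hence

$$
\mathbb E\sum_{t\le T}2^{-\kappa(\Delta_t)/2}\lesssim\sum_{r\le\Upsilon}\Big(2+\log_2\frac\Upsilon r\Big)\sqrt{\frac{KT}r}+T2^{-m^*/2}+K2^{m^*/2}(\Upsilon+\mathbb EQ).
$$

The first sum is at most $10\sqrt{K\Upsilon T}$, by comparison with an integral over $(0,\Upsilon]$. The other two terms are $\lesssim\sqrt{K\Upsilon T}$ by the choice of $m^*$ and Step 1. ∎

### B.6 Proof of Corollary 4.4

Let $\phi(g)=n(g/384)^{-1/2}$, which is the summand in Theorem 4.3. Every nonzero gap $g$ satisfies

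$$
g\le\Phi(\Delta_{\min},\Delta_{\max})\left(\frac1T+\frac{384^{q/2}\phi(g)}{\sqrt{K\Upsilon T}}\right).
$$

Summing over rounds gives (4).

Since $q\ge2$, every nonzero gap also satisfies $g/\phi(g)\le\Delta_{\max}+(384\sigma)^{q/2}\Delta_{\min}^{1-q/2}$. This gives (5).

Finally, $g\le384\sigma\,\phi(g)^{2/q}+\Delta_{\max}\phi(g)$. By Jensen's inequality,

$$
\mathbb E\sum_t\phi(\Delta_t)^{2/q}\le T\big(C\sqrt{K\Upsilon/T}\big)^{2/q}\le C(K\Upsilon)^{1/q}T^{1-1/q}.
$$

This gives (6). The minimax statement follows from (4) and Section 2.3. ∎

### B.7 Proof of Theorem 4.7

Write $s_k=s_{k,d}$ and $\bar H=4(2d+1)384^qH$. For each run, draw an infinite sequence of launch decisions in advance.

**Step 1 (Good event).** Let $\mathcal E$ be the event that every completed window lying in a single epoch is accurate. A round opens at most $1+\log_2T\le T$ windows that can be completed. Conditioning at each opening, as in B.4, Lemma 3.1 gives $\mathbb P(\mathcal E^c)\le T^2\,8^{-d}\le1/T$. So $\mathcal E^c$ contributes at most $\Delta_{\max}\le\sqrt H$ to the expected regret.

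On $\mathcal E$, a learner whose pulls all lie in the current epoch has ceiling at least $\mu_t^*$. A run contained in one epoch therefore cannot trigger a restart, and there are at most $\Upsilon$ runs. All sums below are restricted to runs $r\le\Upsilon$.

**Step 2 (Decomposition).** For a nonzero gap $g$ of epoch $j$, let

$$
b(g)=1+\sum_is_{\kappa(\max\{g,\Delta_i^{(j)}\})}.
$$

We have $z^2n(z)=\max\{z^2,\sigma^qz^{2-q}\}$ and $q\ge2$. Together with (2), this gives

$$
g^2\,b(g)\le\bar H,\qquad\sum_{i:\Delta_i^{(j)}>0}2(\Delta_i^{(j)})^2\,s_{\kappa(\Delta_i^{(j)})}\le\bar H.\tag{10}
$$

Let $g_t$ be the largest nonzero gap $g$ of the current epoch with $\theta_t<\mu_t^*-2h_{\kappa(g)}$, or $0$ if there is none. It is determined before round $t$.

Call a suboptimal pull *initial* if the acting learner has not yet completed a $(\kappa(\Delta_t),d)$-window of that arm lying in the current epoch. On $\mathcal E$, any other suboptimal pull satisfies

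$$
\theta_t\le\mu_{I_t,t}+2h_{\kappa(\Delta_t)}<\mu_t^*-2h_{\kappa(\Delta_t)},
$$

and so has $\Delta_t\le g_t$. It remains to bound the cost of the initial pulls and $\sum_tg_t$.

**Step 3 (Initial pulls).** In epoch $j$, a learner makes at most $2s_{\kappa(\Delta_i^{(j)})}$ initial pulls of arm $i$. If it makes $N$ pulls in that epoch, its initial pulls cost at most $\sqrt{\bar HN}$, by (10) and Cauchy–Schwarz. We now sum $\sqrt N$ over all pairs of a learner and an epoch.

For a launched learner and the epoch of its launch, $N$ is at most its lifetime $2^l$. By the launch probabilities, these pairs contribute at most $(1+\log_2T)\sqrt{\Upsilon T}$ in expectation.

Permanent learners account for at most $2\Upsilon$ pairs. Every remaining pair comes from a launched learner living across a breakpoint. For a given breakpoint and lifetime $2^l$, there are at most $2^l$ possible launch rounds, each with launch probability at most $2^{-l}$. So the pairs of these last two kinds number at most $\Upsilon(3+\log_2T)$ in expectation. By Cauchy–Schwarz and Jensen's inequality, they contribute at most $\sqrt{\Upsilon T(3+\log_2T)}$.

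The initial pulls therefore cost $\lesssim\sqrt{\bar H\Upsilon T}\log T$.

**Step 4 (Bounding $\sum g_t$).** For $g_t>0$, write $b_t=b(g_t)$. By (10), $g_t\le\sqrt{\bar H/b_t}$. Two kinds of rounds can be bounded directly.

- If $4b_t>T/r$, then $g_t\le2\sqrt{\bar H\Upsilon/T}$.
- If the epoch has $x<2b_t$ rounds left, counting $t$, then $g_t\le\sqrt{2\bar H/x}$.

Since $\sum_j\sqrt{|E_j|}\le\sqrt{\Upsilon T}$, these rounds contribute $\lesssim\sqrt{\bar H\Upsilon T}$.

Call any other round with $g_t>0$ *good* if it launches a learner with lifetime in $[2b_t,4b_t)$, and the lifetimes prescribed for the next $2b_t-1$ rounds sum to less than $b_t$. The expected lifetime launched per round is at most $1/8$. By Markov's inequality, such a round is good with conditional probability at least $\frac3{256}\sqrt{r/(Tb_t)}$. Hence

$$
g_t\lesssim\sqrt{\bar HT/r}\;\mathbb P(t\text{ is good}\mid\text{past}).\tag{11}
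$$

On $\mathcal E$, a learner launched at $t$ cannot make $b_t$ pulls in the epoch of $t$. Suppose it does. Then it pulls some arm $i$ more than $s_k$ times, where $k=\min\{\kappa(g_t),\kappa(\Delta_i^{(j)})\}$. Its ceiling is at least $\mu_t^*$, so its first $(k,d)$-window of that arm has $\hat\mu+h_k\ge\mu_t^*$. If $k=\kappa(\Delta_i^{(j)})$, this contradicts accuracy. Otherwise $k=\kappa(g_t)$, and

$$
\hat\mu-h_k\ge\mu_t^*-2h_k>\theta_t.
$$

As $\theta$ is nonincreasing, this window would already have ended the run, again a contradiction.

Consequently, on $\mathcal E$, the run ends by round $t+2b_t-1$ after a good round $t$. Until then, only learners launched at $t$ or later act. Their ceilings are at least $\mu_t^*>\theta_t$, so $\theta$ and $b$ stay unchanged. A second good round would launch a lifetime of at least $2b_t$, which the goodness of $t$ excludes.

Each run thus has at most one good round on $\mathcal E$, and at most $1+T\,\mathbb P(\mathcal E^c)\le2$ in expectation. Summing (11) over rounds and runs gives a contribution $\lesssim\sum_{r\le\Upsilon}\sqrt{\bar HT/r}\lesssim\sqrt{\bar H\Upsilon T}$.

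Adding Steps 1, 3 and 4 and substituting $\bar H$ proves the theorem. ∎
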